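# Undecidability of Physics-Informed Equilibrium Certification in Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed solvers can certify an $\varepsilon$-Nash equilibrium of a differential game by uniformly bounding the residuals of its Hamilton-Jacobi-Bellman system. They stop only if networks with small enough residuals exist. We prove that this existence question is undecidable, already for one six-dimensional pursuit-evasion model in which only the terminal cost varies and the value is known in closed form. The proof rests on an exact dichotomy: the infimum of the certificate is zero if two subsets of a sphere are contractible, and at least $1/4$ otherwise. Even when it is zero, the networks needed for a fixed tolerance exceed every computable bound. We then remove the obstruction by deterministic dithering. This gives a pure-strategy certificate that is valid for $N$ players and can meet every tolerance in every two-player zero-sum game of the class considered.

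## I. Introduction

Physics-informed neural networks (PINNs) approximate the value functions of a differential game by minimizing the residuals of its coupled Hamilton-Jacobi-Bellman (HJB) equations. Adams, Cullen, and Alpcan [1] showed that uniform residual bounds, supplied by a verifier such as $\partial$-CROWN [2], bound the regret of the induced feedback. Their algorithm trains until this bound meets a tolerance $\varepsilon$. Its finite-time guarantee assumes that the residuals and a viscosity term eventually become small. This leaves open which games admit such networks, and how large the networks must be.

Existing analyses mainly ask what a small residual implies [3], [4]. Closest to our question, Jimenez et al. [5] observe in a pursuit game that rounding one kink of the value leaves an order-one residual, while another kink can be rounded at no cost. Continuous strategies have long been known to be inadequate in some games [6], and there are topological necessary conditions for continuous safe or stabilizing feedback [7], [8]. These works give examples and obstructions, but do not characterize the games that can be certified.

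We show that no algorithmic characterization exists. The method of turning Novikov's theorem on sphere recognition into non-computable lower bounds is due to Nabutovsky [9]; see also [10]. Franek and Krčál [11] proved a related undecidability result for robust solvability of equations. Our task is to realize such a problem with fixed linear dynamics, quadratic running costs, and a two-sided residual bound. Our contributions are:

1. **Topological dichotomy:** For a family of pursuit-evasion games, we determine exactly when the certificate of [1] can be made arbitrarily small. When it cannot, every Lipschitz feedback profile has regret at least $1/4$.
2. **Undecidable stopping:** In every dimension $n\ge6$, no algorithm distinguishes the two cases. In the favorable case, neither feedback gains nor network complexity admit a computable bound. Undecidability persists for polynomial and nonzero-sum costs.
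3. **An attainable certificate:** Evaluating the networks at a deterministically dithered state replaces $\nu\|\Delta\hat V\|_\infty$ by a term of order $\sqrt\nu\,(1+\|\nabla\hat V\|_\infty)$. In zero-sum games the resulting bound can always be made arbitrarily small.

## II. Problem Formulation & Preliminaries

As in [1], player $i\in\{1,\dots,N\}$ chooses $u_i$ in a compact convex set $\mathcal U_i$. The dynamics and costs are

$$
\dot x=F(t,x,u)=f(t,x)+\sum_j g_j(t,x)u_j,\qquad J_i=\int_0^T r_i(t,x,u)\,dt+\psi_i(x(T)),
$$

where $r_i=u_i^\top R_i(t,x)u_i+q_i(t,x,u_{-i})$ and $R_i$ is positive definite. All data are Lipschitz for $(t,x)\in\Omega=[0,T]\times\mathcal X$, where $\mathcal X\subset\mathbb R^n$ is a compact box. Let $L$ be a Lipschitz constant in $x$ for $F$ and the $r_i$, and let $L_\psi$ be one for the $\psi_i$. Play starts at time $0$ in a set $\mathcal X_0$ whose trajectories stay in $\mathcal X$, at distance at least $1$ from its boundary.

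The *regret* of player $i$ under a profile $\mu$ is $J_i(x;\mu)-\inf_{u_i}J_i(x;u_i,\mu_{-i})$, with the infimum over measurable controls. The profile is *$\varepsilon$-Nash* if all regrets are at most $\varepsilon$ for all $x\in\mathcal X_0$. A *Lipschitz feedback* is a continuous map $\Omega\to\mathcal U_i$ that is uniformly Lipschitz in $x$.

### A. Residual Certificates & Their Floor

Write $H_i(t,x,p,u)=p\cdot F+r_i$. A candidate $\hat V\in C^2(\Omega;\mathbb R^N)$ induces the Lipschitz feedback

$$\hat\mu_i(t,x)=\arg\min_{u_i\in\mathcal U_i}H_i(t,x,\nabla\hat V_i,u),$$

which does not depend on $u_{-i}$. For a viscosity $\nu>0$, set

$$
\delta_{1,i}=\big\|\partial_t\hat V_i+H_i(t,x,\nabla\hat V_i,\hat\mu)+\nu\Delta\hat V_i\big\|_\infty,\qquad \delta_{2,i}=\|\hat V_i(T,\cdot)-\psi_i\|_\infty,
$$

and $\rho_i=T(\delta_{1,i}+\nu\|\Delta\hat V_i\|_\infty)+\delta_{2,i}$. Integrating $\frac{d}{dt}\hat V_i$ along trajectories gives the verification inequalities of [1]:

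$$
J_i(x;\hat\mu)\le\hat V_i(0,x)+\rho_i,\qquad J_i(x;u_i,\hat\mu_{-i})\ge\hat V_i(0,x)-\rho_i. \tag{1}
$$

Thus $\hat\mu$ is $\mathcal E$-Nash for the *certificate* $\mathcal E(\hat V,\nu)=2\max_i\rho_i$, and the stopping rule of [1] is $\mathcal E\le\varepsilon$. We define the *floor* of the game as

$$
\varepsilon^\star=\inf\{\mathcal E(\hat V,\nu):\ \hat V\in C^2(\Omega;\mathbb R^N),\ \nu>0\}.
$$

Tanh networks are dense in $C^2(\Omega)$ [12], so they have the same infimum. Some network meets the rule if $\varepsilon>\varepsilon^\star$, and none does if $\varepsilon<\varepsilon^\star$.

*Remark II.1:* The residual in [1] contains $-\nu\Delta\hat V_i$. We use the sign for which the terminal-value problem is well posed. The floor is the same for either sign, because $\delta_{1,i}+\nu\|\Delta\hat V_i\|_\infty$ dominates the inviscid residual and tends to it as $\nu\to0$.

### B. Tools from Topology & Logic

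Homology has integer coefficients, and *acyclic* means having the homology of a point. A *homology $d$-sphere* is a closed smooth $d$-manifold with the homology of $S^d$. We use five published results.

- **(T1) Relative h-cobordism theorem** [13]. Let $W$ be a compact simply connected smooth manifold with corners, of dimension at least $6$. Suppose its boundary consists of disjoint faces $Y_\pm$ and a lateral face identified with $\partial Y_-\times[-1,1]$. If both inclusions $Y_\pm\subset W$ are homotopy equivalences, the identification extends to a diffeomorphism $W\cong Y_-\times[-1,1]$ taking $Y_\pm$ to $Y_-\times\{\pm1\}$.
- **(T2)** A simply connected homology $5$-sphere is diffeomorphic to $S^5$ [14, §9].
- **(T3) Kervaire's theorems** [15]. Every finitely presented group $\Gamma$ with $H_1(\Gamma)=H_2(\Gamma)=0$ is the fundamental group of a homology $5$-sphere. Every homology $4$-sphere bounds a compact contractible smooth manifold.
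- **(T4) Novikov's groups** [16]. There is a computable sequence of finite presentations of groups $\Gamma_k$ with $H_1(\Gamma_k)=H_2(\Gamma_k)=0$ such that $\{k:\Gamma_k=1\}$ is undecidable.
- **(T5)** The first-order theory of the real field is decidable, and compact semialgebraic sets defined over $\mathbb Q$ can be triangulated algorithmically [17].

## III. Pursuit-Evasion with Conical Terminal Costs

Consider two equally fast players with different control costs, in relative coordinates:

$$
\dot x=u+v,\quad |u|,|v|\le1,\qquad J=\int_0^1\Big(\tfrac12|u|^2-|v|^2\Big)dt+\psi(x(1)). \tag{2}
$$

Player 1 chooses $u$ and has cost $J$, while player 2 chooses $v$ and has cost $-J$. We take $n\ge2$, $\mathcal X_0=[-2,2]^n$, and $\mathcal X=[-5,5]^n$. The Isaacs Hamiltonian is

$$
\mathcal H(p)=\begin{cases}-\frac14|p|^2,&|p|\le1,\\[2pt] -\frac12+\big(1-\frac12|p|\big)^2,&1\le|p|\le2,\\[2pt] -\frac12,&|p|\ge2.\end{cases} \tag{3}
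$$

For a *shared* candidate, meaning $\hat V_2=-\hat V_1$, the two inviscid residuals are $\pm(\partial_t\hat V_1+\mathcal H(\nabla\hat V_1))$.

Call $\psi:\mathbb R^n\to\mathbb R$ a *steep cone* if it is positively homogeneous of degree one, takes both signs, and is smooth with $|\nabla\psi|\ge3$ away from the origin. On the unit sphere $S$, define

$$
U_\pm=\{x\in S:\pm\psi(x)>0\},\qquad K_\pm=\{x\in S:\pm\psi(x)\ge1\}.
$$

On $S$ we have $|\nabla\psi|^2=\psi^2+|\nabla_S\psi|^2$, so $\psi|_S$ has no critical value in $(-3,3)$. Hence $\min_S\psi\le-3$ and $\max_S\psi\ge3$, and the inclusions

$$
K_\pm\subset U_\pm\subset\{x\in\mathbb R^n:\pm\psi(x)>0\} \tag{4}
$$

are homotopy equivalences. For algorithmic questions, the input is a polynomial $P$ with rational coefficients such that $\psi_P(x)=|x|P(x/|x|)$ is a steep cone. This property is decidable by (T5).

*Remark III.1:* The value of (2) with a steep cone is

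$$V^*(t,x)=\psi(x)-\tfrac12(1-t).$$

By (3), it solves the Isaacs equation classically for $x\ne0$. A test function touching it at $(t,0)$, with $0<t<1$, has time derivative $1/2$. Its spatial gradient $p$ satisfies either $p\cdot x\le\psi(x)$ for all $x$ or $p\cdot x\ge\psi(x)$ for all $x$. In both cases $|p|\ge3$. Thus $V^*$ is the viscosity solution, and hence the value [18].

## IV. Main Results

We first show that a good feedback forces $U_\pm$ to be contractible, and that contractibility yields an arbitrarily small certificate. We then encode group triviality in $U_-$. Finally, we construct a certificate that avoids the obstruction.

The first lemma uses a deformation argument in the spirit of nonsmooth critical point theory [19]. For a profile $\mu$ in (2), let

$$
\gamma(\mu)=\sup_{x\in\mathcal X_0}\Big[\sup_vJ(x;\mu_1,v)-\inf_uJ(x;u,\mu_2)\Big].
$$

The bracket is the sum of the two regrets.

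**Lemma IV.1 (Feedback Forces Contractibility):** *Let $\psi$ be a steep cone. If a Lipschitz feedback profile has $\gamma=\gamma(\mu)<1/2$, then $U_-$ and $U_+$ are contractible.*

*Proof:* We first show that

$$
\inf_uJ(x;u,\mu_2)\le\psi(x)-\tfrac12\qquad(x\in\mathcal X_0). \tag{5}
$$

Away from the origin, let player 1 use $u=-\nabla\psi/|\nabla\psi|$. Then $\frac d{dt}\psi\le-2(1-|v|)\le0$, and so

$$
\tfrac d{dt}\psi+\tfrac12|u|^2-|v|^2\le-\tfrac12-(1-|v|)^2\le-\tfrac12 .
$$

This proves (5) if the trajectory avoids the origin before time $1$.

Suppose instead that it first reaches the origin at time $\tau<1$. Choose $z$ near $0$ with $\psi(z)<0$. From $(\tau,z)$ the same law never reaches the origin, and it costs at most $\psi(z)-\frac12(1-\tau)$. Apply the resulting open-loop control from $(\tau,0)$. Since $\mu_2$ is Lipschitz, Gronwall's inequality shows that the cost changes by $O(|z|)$. Letting $z\to0$ proves (5).

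Now let $\Phi_s(x)$ be the solution at time $s$ of $\dot y=\mu_1(t,y)$, $y(0)=x$. Let player 2 use $v=0$ until time $s$, and $v(t)=-\mu_1(t,\Phi_s(x))$ afterwards. The state then stays at $\Phi_s(x)$. The running cost is nonnegative before $s$ and at least $-1/2$ after it. Hence

$$\sup_vJ(x;\mu_1,v)\ge\psi(\Phi_s(x))-\tfrac12(1-s).$$

Together with (5), this gives

$$
\Phi_0(x)=x,\qquad \psi(\Phi_s(x))\le\psi(x)-\tfrac s2+\gamma\qquad(s\in[0,1],\ x\in\mathcal X_0). \tag{6}
$$

For $x\in K_-$, first follow $\Phi_s(x)$ from $s=0$ to $s=1$. Then follow $\Phi_1(\theta x)$ from $\theta=1$ to $\theta=0$. By (6), $\psi\le-1+\gamma<0$ on the first part and $\psi\le-\frac12+\gamma<0$ on the second. The inclusion $K_-\subset\{\psi<0\}$ is therefore homotopic to a constant. It is also a homotopy equivalence by (4), so $U_-$ is contractible. This step used only (6) and the continuity of $\Phi$.

For $|y|\le1$, solving the same differential equation backward from $(s,y)$ gives a point $\Psi_s(y)\in\mathcal X_0$ with $\Phi_s(\Psi_s(y))=y$. The map $\Psi$ is continuous and $\Psi_0(y)=y$. By (6),

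$$\psi(\Psi_s(y))\ge\psi(y)+\tfrac s2-\gamma.$$

The preceding argument, applied to $-\psi$ and $\Psi$, shows that $U_+$ is contractible. ∎

For the converse, we must round off the apex of the cone without making its slope small anywhere.

**Lemma IV.2 (Steep Smoothing):** *Let $n\ge6$, and let $\psi$ be a steep cone with $U_\pm$ contractible. For every $\eta>0$ there is $\phi\in C^\infty(\mathbb R^n)$ with $|\nabla\phi|\ge2$ and $|\phi-\psi|\le\eta$ everywhere.*

*Proof:* *Step 1: an h-cobordism around the apex.* Let $\Xi_s$ be the flow of $\xi=\nabla\psi/|\nabla\psi|^2$ on $\mathbb R^n\setminus\{0\}$. Its speed is at most $1/3$, and $\psi(\Xi_s(x))=\psi(x)+s$. Put

$$\Lambda=S\cap\{\psi=0\},\qquad Z=\{\psi=0,\ |x|\ge1\}\cong\Lambda\times[1,\infty).$$

The map $(z,s)\mapsto\Xi_s(z)$ properly embeds $Z\times[-1,1]$ in the slab $\{|\psi|\le1\}$. Its image avoids $\{|x|<2/3\}$ and contains every point of the slab with $|x|>4/3$.

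Remove the image of $(Z\setminus\Lambda)\times[-1,1]$ from the slab. What remains is a compact manifold with corners $W\subset\{|x|\le4/3\}$, with the origin in its interior. Its faces are $Y_\pm=W\cap\{\psi=\pm1\}$ and the lateral face $\Lambda\times[-1,1]$.

The removed part is a collar, so $W$ is a deformation retract of the slab, which is star-shaped. Likewise, $Y_\pm$ is a deformation retract of $\{\psi=\pm1\}$, which radial projection identifies with $U_\pm$. Thus $W$ and $Y_\pm$ are contractible, and (T1) gives $W\cong Y_-\times[-1,1]$.

*Step 2: a function without critical points.* Let $\phi_0$ be the second coordinate of this product on $W$, and let $\phi_0=\psi$ outside $W$. The definitions agree on $\partial W$, so $\phi_0$ is locally Lipschitz. Neither piece has a critical point.

At every point of $\partial W$, both pieces have positive derivative along $\xi$. For $\psi$ this derivative is $1$. For the inner piece it is also $1$ on the lateral face, to which $\xi$ is tangent. On $Y_+$ the inner piece attains its maximum with nonzero differential, and $\xi$ points strictly outward. The case of $Y_-$ is symmetric.

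Consequently, every point has a neighborhood and a constant vector $e$ such that $e\cdot\nabla\phi_0\ge1$ almost everywhere in that neighborhood. Convolution preserves this inequality on smaller neighborhoods. By compactness, sufficiently fine mollifications of $\phi_0$ have no critical point in $\{|x|\le2\}$. They converge to $\psi$ in $C^1$ on $\{2\le|x|\le3\}$, where we join them to $\psi$ with a fixed cutoff. We obtain a smooth function $\phi_1$ with $|\nabla\phi_1|\ge c>0$ everywhere and $\phi_1=\psi$ for $|x|\ge3$.

*Step 3: restoring the slope.* Let $A=\max_S|\psi|$. Choose a smooth $a:[0,\infty)\to[1,\infty)$ such that:

- $a$ is constant and at least $2/c$ on $[0,3]$;
- $a(r)=1$ for large $r$;
- $r|a'(r)|\le1/A$ for all $r$.

This is possible because $\int_3^\infty dr/r$ diverges. Put $\phi_2(x)=a(|x|)\phi_1(x)$. For $|x|\le3$ we have $|\nabla\phi_2|\ge2$. For $|x|\ge3$,

$$
|\nabla\phi_2|\ge3a-A|x||a'|\ge2.
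$$

The difference $\phi_2-\psi$ has compact support. By homogeneity, $\phi(x)=\lambda\phi_2(x/\lambda)$ satisfies $|\nabla\phi|\ge2$ and $\|\phi-\psi\|_\infty=\lambda\|\phi_2-\psi\|_\infty$. Take $\lambda$ small. ∎

**Theorem IV.3 (Topological Dichotomy):** *Consider (2) with $n\ge6$ and a steep cone $\psi$.*

1. *If $U_-$ and $U_+$ are contractible, then $\varepsilon^\star=0$.*
2. *Otherwise, no Lipschitz feedback profile is $\varepsilon$-Nash for any $\varepsilon<1/4$. In particular, $\varepsilon^\star\ge1/4$.*

*Over shared candidates, the infimum of $\mathcal E$ is $0$ in the first case and exactly $1/2$ in the second.*

*Proof:* In the first case, take $\hat V_1=-\hat V_2=\phi-\frac12(1-t)$, with $\phi$ from Lemma IV.2. By (3), the inviscid residual vanishes identically. Hence $\mathcal E\le2\eta+4\nu\|\Delta\phi\|_\infty$. Let $\nu\to0$ and then $\eta\to0$.

In the second case, Lemma IV.1 gives $\gamma(\mu)\ge1/2$ for every Lipschitz feedback profile. An $\varepsilon$-Nash profile has $\gamma\le2\varepsilon$, which proves the second assertion.

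For a shared candidate, $\rho_1=\rho_2=\mathcal E/2$. The second inequality in (1), applied to each player, gives

$$
J(x;u,\hat\mu_2)\ge\hat V_1(0,x)-\tfrac12\mathcal E,\qquad J(x;\hat\mu_1,v)\le\hat V_1(0,x)+\tfrac12\mathcal E .
$$

Thus $\mathcal E\ge\gamma(\hat\mu)\ge1/2$ in the second case. For the matching upper bound, take $\hat V_1=\phi-\frac14(1-t)$ with $\phi$ any smooth approximation of $\psi$. Its inviscid residual $\frac14+\mathcal H(\nabla\phi)$ lies in $[-\frac14,\frac14]$, so the infimum is at most $1/2$. ∎

**Lemma IV.4 (Encoding Groups in Terminal Costs):** *Fix $n\ge6$. There is a computable sequence of rational polynomials $P_k$ such that each $\psi_{P_k}$ is a steep cone with $U_+$ contractible, $U_-$ acyclic, and $\pi_1(U_-)\cong\Gamma_k$.*

*Proof:* Let $\Gamma$ be any finitely presented group with $H_1(\Gamma)=H_2(\Gamma)=0$. We first show that a suitable polynomial exists, and then that it can be found.

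By (T3), there is a homology $5$-sphere $\Sigma$ with $\pi_1(\Sigma)=\Gamma$. Let $a_1,\dots,a_m$ generate $\Gamma$. Since $\Gamma$ is perfect, each $a_j$ equals in $\Gamma$ a word $w_j$ from the commutator subgroup of the free group on these generators. Let $X$ be the $2$-complex of the presentation

$$\langle a_1,\dots,a_m\mid a_1w_1^{-1},\dots,a_mw_m^{-1}\rangle.$$

Its boundary matrix from $2$-cells to $1$-cells is the identity, so $X$ is acyclic. The surjection $\pi_1(X)\to\Gamma$ is induced by a map $X\to\Sigma$. By general position, we may take this map to be a piecewise linear embedding.

Let $E$ be a smooth regular neighborhood of $X$, and put $K=\Sigma\setminus\operatorname{int}E$. Since $E$ is acyclic, Lefschetz duality shows that $\partial E=\partial K$ is a homology $4$-sphere. The Mayer-Vietoris sequence then shows that $K$ is acyclic. Since $X$ has codimension three, inclusion induces isomorphisms $\pi_1(K)\cong\Gamma$ and $\pi_1(\partial E)\cong\pi_1(E)$. In particular, $\pi_1(\partial K)\to\pi_1(K)$ is onto.

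By (T3), $\partial K$ bounds a compact contractible manifold $C$. The union $K\cup_{\partial K}C$ is simply connected by van Kampen's theorem, and is a homology sphere by Mayer-Vietoris. By (T2), it is $S^5$. We have thus placed in $S^5$ a smooth acyclic domain $K$ with fundamental group $\Gamma$ and contractible complement.

For $n>6$, regard $S^5$ as a great sphere in $S^{n-1}$, and replace $K$ by a thin neighborhood $K\times D^{n-6}$ with rounded corners. Its complement is homotopy equivalent to the join of $S^5\setminus K$ with $S^{n-7}$, so it is still contractible.

Choose a smooth function on $S^{n-1}$ that is negative inside this domain, positive outside, and has $0$ as a regular value. A rational polynomial $P$ sufficiently close to it in $C^1$ has isotopic sign sets, and $P^2+|\nabla_SP|^2>0$ on $S$. A large integer multiple of $P$ defines the required steep cone.

To compute $P_k$, examine all rational polynomials by dovetailing. By (T5), we can test whether $\psi_P$ is a steep cone and triangulate $K_\pm$. This gives their homology and, when they are connected, finite presentations of their fundamental groups. If two finitely presented groups are isomorphic, enumerating Tietze transformations eventually proves it.

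Accept the first $P$ for which both sets are acyclic and this enumeration proves $\pi_1(K_+)=1$ and $\pi_1(K_-)\cong\Gamma_k$. The search ends by the existence statement above. A simply connected acyclic complex is contractible, so (4) gives the claimed properties. ∎

**Theorem IV.5 (Undecidable Stopping & Non-Computable Complexity):** *Fix $n\ge6$, and consider (2) with steep cones $\psi_P$. Let $B$ be any computable function from rational polynomials to positive integers.*

1. *No algorithm decides from $P$ whether $\varepsilon^\star=0$ or $\varepsilon^\star\ge1/4$. Hence, for each fixed $\varepsilon\in(0,1/4)$, it is undecidable whether any network meets the rule $\mathcal E\le\varepsilon$. It is also undecidable whether a Lipschitz feedback $\varepsilon$-Nash equilibrium exists.*
2. *For infinitely many $P$ with $\varepsilon^\star=0$, every Lipschitz feedback $\frac15$-Nash equilibrium has $\operatorname{Lip}_x(\mu_1)>B(P)$.*
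3. *For infinitely many $P$ with $\varepsilon^\star=0$, every tanh network with $\mathcal E\le\frac15$ has more than $B(P)$ parameters or a parameter of modulus greater than $B(P)$.*
4. *For infinitely many $P$ with $\varepsilon^\star=0$, every network with activation $\max(0,s)^3$ and $\mathcal E\le\frac15$ has more than $B(P)$ neurons, whatever its real weights.*

*Proof:* By Lemma IV.4 and Theorem IV.3, the game given by $P_k$ has $\varepsilon^\star=0$ if $\Gamma_k=1$. Otherwise it has no Lipschitz feedback $\varepsilon$-Nash equilibrium with $\varepsilon<1/4$. The first assertion now follows from (T4).

Suppose the second assertion fails. After changing $B$ at finitely many inputs, every $P$ with $\varepsilon^\star=0$ admits a $\frac15$-Nash profile with $\operatorname{Lip}_x(\mu_1)\le B(P)$. Its flow $\Phi$ satisfies (6) with $\gamma=2/5$. This flow is $1$-Lipschitz in $s$ and $e^{B(P)}$-Lipschitz in $x$.

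The Bernstein polynomials of $\Phi$ on $[0,1]\times\mathcal X_0$ converge at a rate determined by these constants. They preserve $\Phi_0(x)=x$, since they interpolate in $s$ at $s=0$ and reproduce affine functions of $x$. A Lipschitz bound for $\psi_P$ is computable. We can therefore compute a degree $D(P)$ such that, whenever $\varepsilon^\star=0$, the following holds:

> There is a polynomial map $\Phi$ of degree at most $D(P)$, with real coefficients, that satisfies (6) with $\gamma=9/20$.

Conversely, this statement implies that $U_-$ is contractible, by the proof of Lemma IV.1. For $P=P_k$ it is thus equivalent to $\Gamma_k=1$. Since $\psi_P$ is semialgebraic over $\mathbb Q$, it is decidable by (T5). This contradicts (T4).

The feedback $\hat\mu_1$ is the projection of $-\nabla\hat V_1$ onto the unit ball. A bound on the number and size of the parameters of a tanh network gives a computable bound on its Hessian, and hence on $\operatorname{Lip}_x(\hat\mu_1)$. The third assertion therefore follows from the second.

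Finally, consider the activation $\max(0,s)^3$. The existence of $\nu>0$ and a network with at most $B(P)$ neurons and $\mathcal E\le\frac15$ is a first-order sentence over the reals. For $P=P_k$, it implies $\Gamma_k=1$. If the fourth assertion failed, the converse would hold except for finitely many polynomials. Then (T5) would again contradict (T4). ∎

The gap in Theorem IV.3 makes undecidability stable under changes of the costs.

**Corollary IV.6 (Polynomial and Nonzero-Sum Games):** *For every $N\ge2$, it is undecidable whether $\varepsilon^\star<1/8$ for $N$-player games in $\mathbb R^6$ with constant input matrices and rational polynomial costs. This remains true for nonzero-sum games, and under the promise that $\varepsilon^\star\le0.08$ or $\varepsilon^\star\ge0.17$.*

*Proof:* Change each $\psi_i$ and each $q_i$ in (2) by at most $1/50$ uniformly. Induced feedbacks are unchanged, so every certificate, and hence the floor, changes by at most $4/50$. Rational polynomials within this distance of $\pm\psi_{P_k}$ on $\mathcal X$ can be computed, and the two players' costs can be perturbed independently. Further players with $g_i=0$, $r_i=|u_i|^2$, and $\psi_i=0$ do not affect the floor. ∎

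Lemma IV.1 depends on the continuity of the closed loop. We now keep the networks but change how they are deployed.

Let $M_\nabla>0$ bound the Frobenius norm of the spatial Jacobian of $\hat V$ on $\Omega$. Fix $h>0$ with $T/h$ an integer, and put $\ell=\sqrt{2\nu h}$. Every player stores a vector $(w,m)\in\mathbb R^n\times\mathbb R^N$, initially zero. At each time $t=0,h,\dots,T-h$, and for $j=1,\dots,n$ in turn, it computes

$$
b=\Big(e_j,\ \frac{\partial_{x_j}\hat V(t,x(t)+w)}{M_\nabla}\Big),\qquad (w,m)\leftarrow(w,m)+\sigma\ell\,b, \tag{7}
$$

where $\sigma=-1$ if $(w,m)\cdot b>0$, and $\sigma=1$ otherwise. Between updates, player $i$ uses $\hat\mu_i(t,x+w)$. We call this the *dithered profile*. It is deterministic and uses only the observed state, so the other players' memories agree even after a deviation.

The sign rule is greedy vector balancing [20], and generating second-order terms by deterministic sign choices follows Kohn and Serfaty [21]. The rate $\sqrt\nu$ is classical for scalar equations [22]. The closest equilibrium result is due to Averboukh [23], who obtains approximate correlated equilibria from stochastic approximations using a public random signal. The next result needs no randomness.

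**Theorem IV.7 (Dithered Certificate):** *Consider any game from Section II. Suppose $\kappa=2\sqrt{n\nu T}\le1$, and set*

$$
\mathcal E^{\rm d}=2\max_i\,(T\delta_{1,i}+\delta_{2,i})+2C\kappa,\qquad C=M_\nabla+L_\psi+TL(1+M_\nabla).
$$

1. *For every $\varepsilon>\mathcal E^{\rm d}$, the dithered profile is $\varepsilon$-Nash for all sufficiently small $h$.*
2. *If the game is two-player zero-sum, then for every $\varepsilon>0$ some $\nu>0$ and some shared tanh network satisfy $\mathcal E^{\rm d}<\varepsilon$.*

*Proof:* Fix a player $i$, who may use any measurable control while the others follow the dithered profile. We have $|b|^2\le2$ and $\sigma\,(w,m)\cdot b\le0$. Each update therefore raises $|(w,m)|^2$ by at most $2\ell^2$. There are $nT/h$ updates, so $|(w,m)|\le\kappa$ throughout play. In particular, $y=x+w$ stays in $\mathcal X$.

By Taylor's formula, one update changes $\hat V_i(t,y)$ by

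$$
\sigma\ell\,\partial_{x_j}\hat V_i+\nu h\,\partial_{x_j}^2\hat V_i+o(h).
$$

The first term is $M_\nabla$ times the change in $m_i$. Over one period, $y$ moves by $O(\sqrt h)$, and the second derivatives of $\hat V_i$ are uniformly continuous. Summing the updates and integrating between them gives

$$
\hat V_i(T,y(T))-\hat V_i(0,x(0))=\int_0^T\big[\partial_t\hat V_i+\nabla\hat V_i\cdot F(t,x,u)+\nu\Delta\hat V_i\big]dt+M_\nabla m_i(T)+o(1).
$$

Here the derivatives are evaluated at $(t,y)$. The error tends to zero with $h$, uniformly over controls and initial states.

Add the running cost, and replace $x$ by $y$ in $F$, $r_i$, and $\psi_i$. Since $|w|,|m_i|\le\kappa$,

$$
\Big|J_i-\hat V_i(0,x(0))-\int_0^T\big[\partial_t\hat V_i+H_i(t,y,\nabla\hat V_i,u)+\nu\Delta\hat V_i\big]dt\Big|\le\delta_{2,i}+C\kappa+o(1).
$$

Because $u_{-i}=\hat\mu_{-i}(t,y)$, the integrand is at least $-\delta_{1,i}$ for every $u_i$. It is at most $\delta_{1,i}$ when $u_i=\hat\mu_i(t,y)$. The regret is thus at most $\mathcal E^{\rm d}+o(1)$, proving the first assertion.

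In a zero-sum game, the assumed cost structure forces

$$r_1=u_1^\top R_1u_1-u_2^\top R_2u_2+q(t,x).$$

The residuals of a shared candidate are then $\pm(\partial_t\hat V_1+\mathcal H(t,x,\nabla\hat V_1)+\nu\Delta\hat V_1)$, where $\mathcal H=\min_{u_1}\max_{u_2}H_1$.

Extend the data by projection onto $\Omega$, and mollify $\mathcal H$ and $\psi_1$ at a scale $\tau\le1$. Then $\nabla_p\mathcal H^\tau$ is bounded, $|\nabla_x\mathcal H^\tau|\le L(2+|p|)$, and $|\nabla\psi_1^\tau|\le L_\psi$. The semilinear parabolic problem

$$
\partial_tV+\mathcal H^\tau(t,x,\nabla V)+\nu\Delta V=0,\qquad V(T,\cdot)=\psi_1^\tau,
$$

has a smooth bounded solution with bounded gradient on $[0,T]\times\mathbb R^n$ [24, Ch. V]. Differentiating in a unit direction and applying the maximum principle gives

$$
\|\nabla V(t)\|_\infty\le L_\psi+\int_t^TL\big(2+\|\nabla V(s)\|_\infty\big)ds.
$$

Hence $\|\nabla V\|_\infty\le(L_\psi+2LT)e^{LT}$, independently of $\nu$ and $\tau$.

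First choose $\nu$ to make $C\kappa$ small. Next choose $\tau$ to make the residuals of $V$ for the original data small. Finally, approximate $V$ in $C^2(\Omega)$ by a tanh network [12]. ∎

For zero-sum games with computable data, a search over rational networks and viscosities therefore always finds a verified dithered certificate. We make no claim that gradient training finds one.

## V. Analytical Examples

**A planar obstruction ($n=2$):** Let $\psi(x)=3(x_1^2-x_2^2)/|x|$. In polar coordinates, $|\nabla\psi|^2=9\cos^22\theta+36\sin^22\theta$, so $\psi$ is a steep cone. The set $U_-$ consists of two arcs. By Lemma IV.1, the rule of [1] is never met for $\varepsilon<1/4$. Networks can approximate $V^*$ uniformly, yet every feedback profile they induce has regret at least $1/4$.

**An obstruction invisible to homology ($n=6$):** Apply the construction of Lemma IV.4 to the binary icosahedral group, which has $H_1=H_2=0$. Both $U_-$ and $U_+$ are acyclic, just as for a linear terminal cost. Nevertheless $\varepsilon^\star\ge1/4$. Computing Euler characteristics or homology groups of these sets cannot detect the failure.

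**Dithering in the same games:** In (2) we have $L=0$. The proof of Theorem IV.7 gives shared networks with arbitrarily small viscous residuals and with $M_\nabla$ arbitrarily close to $\sqrt2L_\psi$. Since $4(1+\sqrt2)<10$, they achieve

$$\mathcal E^{\rm d}<10L_\psi\sqrt{n\nu}.$$

For $\varepsilon\le1$, the explicit choice $\nu=\varepsilon^2/(100\,nL_\psi^2)$ therefore works for every steep cone, whatever its topology.

## VI. Conclusions & Future Work

Whether the uniform residual certificate of [1] can meet a given tolerance is undecidable, even for simple motion in six dimensions with a known value. When it can, the required networks admit no computable bound. The obstruction applies to all Lipschitz feedback policies, and in zero-sum games deterministic dithering removes it.

Three questions remain open. The first is whether undecidability occurs below dimension six. The second is whether it holds for coercive Hamiltonians, since our construction uses equal speed limits to make large gradients harmless. The third is which nonzero-sum games admit small viscous residuals with $\sqrt\nu\,\|\nabla\hat V\|_\infty\to0$, so that the dithered rule can meet every tolerance.
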